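# Successive Convexification with Continuous-Time Constraint Satisfaction and No Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time successive convexification encodes path constraints in an auxiliary state whose boundary condition must be relaxed. Its convergence theorem therefore concerns a relaxed problem, and the penalty weight can diverge as the relaxation vanishes. We remove the relaxation. Our method works on a fixed grid with first-order information, and each iteration requires at most one integration and one convex subproblem of bounded size. It has three ingredients: (i) penalization of the largest constraint violation; (ii) cutting planes obtained from the auxiliary state; and (iii) a dilation that keeps these planes valid after relinearization. With $n-1$ decision variables, the method reaches $\varepsilon$-stationarity in $O(n\varepsilon^{-2})$ iterations. Under an error bound weaker than linear independence, and from a nearly feasible initial guess, a fixed penalty weight makes every accumulation point a Karush-Kuhn-Tucker (KKT) point of the unrelaxed problem. If the error bound is stable under tightening, the same order of work gives a trajectory that satisfies the inequality path constraints exactly at all times. A growth condition reduces the count to $O(n\log(1/\varepsilon))$. In explicit parameter ranges, both bounds are optimal among deterministic methods that observe the path constraints through the auxiliary state.

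## 1 Introduction

A trajectory that respects its constraints only at the nodes of a grid may be unsafe between them. Onboard guidance needs feasibility at all times, together with bounds on the number and size of the convex problems to be solved.

Direct methods pursue continuous-time feasibility in two main ways. *Adaptive discretization* adds time points at which the constraints are imposed. Fu et al. [2] combine it with constraint tightening to obtain a feasible approximate KKT point in finitely many steps, and Bigi and Tomassini [3] combine it with exact penalization. These methods locate maxima over time and solve a sequence of nonconvex programs. *Integral reformulations* instead accumulate the violation along the trajectory. Exact penalty functions of this kind go back to Conn and Gould [4].

Elango et al. [1] joined an integral reformulation to multiple shooting and the prox-linear method [5], a sequential convex programming (SCP) algorithm. Requiring the integrated squared violation to vanish destroys the linear independence constraint qualification (LICQ), so they bound it by some $\epsilon>0$. They prove that feasible limits are KKT points of this relaxed problem [1, Thms. 19, 22, Cor. 23], with pointwise violation $O(\epsilon^{1/3})$ [1, Thm. 14]. They leave open how to dispense with the relaxation under an assumption weaker than LICQ. Recent software retains the relaxation [6].

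Iteration bounds are also available for related problem classes. For nonconvex semi-infinite programs, the results of [7,8] require concavity or a Łojasiewicz-type condition in the index variable. Here that variable is time, and such conditions generally fail. For weakly convex functions with a subgradient oracle, the optimal dimension-free complexity is of order $\varepsilon^{-4}$ [9]. The closest result to ours is that of Davis et al. [10], who reach Goldstein stationarity with $O(n\varepsilon^{-2}\log(1/\varepsilon))$ calls by restarting a center-of-gravity method at every descent step.

We solve the unrelaxed problem in $O(n\varepsilon^{-2})$ iterations (Theorem 10, Corollaries 13 and 14), with no concavity in time and no maximization over time. The main observation is that the hypograph of one prox-linear model of the decrease, dilated by a factor of four, contains the hypograph of the next. A single cutting-plane process can therefore continue through the entire nonconvex run, at an amortized cost of $O(n)$ cuts per linearization regardless of the accuracy. We also prove matching lower bounds (Theorem 16).

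The cutting-plane process adapts the method of inscribed ellipsoids [11,12], and the exact penalty arguments are classical [13]. The contributions are the dilation, the weighted subproblem that exploits it, and the resulting upper and lower bounds.

## 2 Problem Formulation

This section fixes the notation and the problem class.

### 2.1 Notation

We write $|v|_+=\max\{0,v\}$ elementwise, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B$ for the closed unit ball. Gradients, subgradients, and normal vectors are rows. The normal cone of $\mathcal Z$ at $z$ is $\mathcal N_{\mathcal Z}(z)$. The convex hull, affine hull, and relative interior are denoted by conv, aff, and ri. Logarithms are natural unless a base is shown.

### 2.2 Optimal Control Problem

By time-dilation [1, Sec. 2.4], time can be appended to the state and a free final time absorbed into the input. It is thus enough to consider

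$$
\begin{aligned}
\text{minimize}\quad & L(x(1))\\
\text{subject to}\quad & \mathrm dx/\mathrm d\tau=f(x,u),\quad g(x,u)\le0,\quad h(x,u)=0\quad\text{a.e. on }[0,1],\\
& P(x(0),x(1))\le0,\quad Q(x(0),x(1))=0.
\end{aligned}\tag{1}
$$

**Assumption 1.** The functions in (1) have locally Lipschitz derivatives, and $f$ grows at most linearly in $x$, uniformly for $u$ in compact sets.

## 3 Parameterization and Discretization

This section reduces (1) to finitely many variables while retaining the path constraints at all times.

Fix a grid $0=\tau_1<\dots<\tau_N=1$. Let the input depend linearly on a coefficient vector $U$ and be polynomial on each grid interval. The decision vector $z=(x_1,\dots,x_N,U)$ lies in a compact convex set $\mathcal Z$; unlike [1], we also bound the node states. We identify the affine hull of $\mathcal Z$ with $\mathbb R^{n_z}$ and set $n=n_z+1$. Let $R$ be the diameter of $\mathcal Z$, and suppose that $\mathcal Z$ contains a ball of radius $r>0$ about $z_0$.

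The $i$th shooting arc starts from $x_i$ at $\tau_i$. Let $E(z)$ stack the defects between the ends of the arcs and the next node states, together with $Q(x_1,x_N)$. Let $\mathbb T$ be the disjoint union of the closed grid intervals, with one copy of each for every component of $(g,h,-h)$. For $\tau\in\mathbb T$, let $c(z,\tau)$ be that component evaluated on the corresponding arc. We obtain

$$
\underset{z\in\mathcal Z}{\text{minimize}}\ L(z)\quad\text{subject to}\quad E(z)=0,\quad P(z)\le0,\quad c(z,\tau)\le0\ \ \forall\tau\in\mathbb T.\tag{2}
$$

This is the problem of [1] with $\epsilon=0$. Its feasible set $\mathcal F$ is the zero set of

$$
V(z)=\|E(z)\|_1+\big\||P(z)|_+\big\|_1+\max_{\tau\in\mathbb T}|c(z,\tau)|_+.\tag{3}
$$

By the variational equations and Gronwall's lemma, $c$ and $\nabla_zc$ are continuous, and all gradients in (2) are Lipschitz on $\mathcal Z$, uniformly in $\tau$.

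### 3.1 Constraint Reformulation

Given $z\in\mathcal Z$, write $c_\tau(d)=c(z,\tau)+\nabla_zc(z,\tau)d$. For $z+d\in\mathcal Z$ and a level $\sigma\in\mathbb R$, define

$$
\xi(d,\sigma)=\int_{\mathbb T}|c_\tau(d)-\sigma|_+^2\,\mathrm d\tau.\tag{4}
$$

This is the auxiliary state of [1], applied to the linearized and shifted constraints. A *sweep* evaluates $\xi$ and its gradient at one triple $(z,d,\sigma)$. It amounts to one integration of the state and sensitivity equations, with quadrature states appended.

**Lemma 2.** *If $\xi(\bar d,\sigma)=0$, then $c_\tau(\bar d)\le\sigma$ for all $\tau$. Otherwise, $a=-\nabla_d\xi(\bar d,\sigma)/\nabla_\sigma\xi(\bar d,\sigma)$ is well defined, and*

$$
\max_\tau c_\tau(d)\ge\sigma+a(d-\bar d)\quad\text{for all }d.
$$

*Proof.* The first claim follows from continuity in $\tau$. For the second, let $\pi$ be the probability measure with density proportional to $|c_\tau(\bar d)-\sigma|_+$. Differentiating (4) gives $a=\int\nabla_zc\,\mathrm d\pi$. Hence $\max_\tau c_\tau(d)\ge\int c_\tau(\bar d)\,\mathrm d\pi+a(d-\bar d)$, and the last integral is at least $\sigma$. ∎

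The gradient of $\xi$ vanishes as feasibility is approached, which is why LICQ fails. The ratio $a$ remains an average of constraint gradients.

### 3.2 Constraint Qualification

**Remark 3.** The relaxation can be expensive. Let $x\in[-1,1]$ be a constant state, and minimize $-x$ subject to $x-\tau\le0$ on $[0,1]$. The relaxed constraint is $|x|_+^3/3\le\epsilon$. For small $\epsilon$, the solution has violation $\varrho=(3\epsilon)^{1/3}$ and multiplier $\varrho^{-2}$. The penalty weight must be at least $\varrho^{-2}$, so the iteration bound of [1, Cor. 23] for a prox-gradient norm of $\varepsilon$ is at least of order $\varrho^{-2}\varepsilon^{-2}$. This is $\varepsilon^{-6}$ when $\varrho=\varepsilon^2$.

We replace LICQ by the following condition.

**Definition 4 (Error Bound).** The error bound holds at $z\in\mathcal Z$ with constant $\kappa>0$ if

$$
\operatorname{dist}(z,\mathcal F)\le\kappa V(z).\tag{5}
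$$

Suppose that Robinson's constraint qualification, the general form of the Mangasarian-Fromovitz condition, holds at a feasible point of (2). Then (5) holds nearby, with one constant for all sufficiently small perturbations of the right-hand sides [14]. In particular, LICQ for (2) implies (5) locally. Unlike LICQ, (5) permits redundant constraints and a continuum of active times. If $\mathcal F\ne\emptyset$ and (5) holds near every feasible point, then by compactness it holds on all of $\mathcal Z$ for some $\kappa$.

## 4 Prox-Linear Method without Relaxation

We penalize (2) and then construct a method that finds stationary points of the penalized problem using sweeps.

### 4.1 Exact Penalization

For $\gamma>0$, let $\Theta=L+\gamma V$ and $\Theta^\star=\min_{\mathcal Z}\Theta$. Linearizing $L$, $E$, $P$, and $c$ at $z$ gives a model $\hat\Theta(d;z)$ that is convex in $d$. Choose $\ell\ge0$ such that

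$$
|\hat\Theta(d;z)-\Theta(z+d)|\le\tfrac\ell2\|d\|^2\qquad(z,\ z+d\in\mathcal Z).\tag{6}
$$

Let $\beta>0$ be such that the linearization errors in $L$ and in $V$ are each at most $\frac\beta2\|d\|^2$. Then $\ell=(1+\gamma)\beta$ is always admissible. Define

$$
\phi(d;z)=\hat\Theta(d;z)+3\ell\|d\|^2,\qquad \Delta(z)=\Theta(z)-\min_{z+d\in\mathcal Z}\phi(d;z).\tag{7}
$$

The continuous function $\Delta\ge0$ is the decrease predicted by an exact prox-linear step. From (6),

$$
\Theta(z+d)+\tfrac52\ell\|d\|^2\le\phi(d;z)\le\Theta(z+d)+\tfrac72\ell\|d\|^2.\tag{8}
$$

Let $\mathcal M$ consist of the triples $\lambda=(\lambda^E,\lambda^P,\pi)$ in which $\|\lambda^E\|_\infty\le1$, $0\le\lambda^P\le1$, and $\pi$ is a nonnegative measure on $\mathbb T$ of mass at most one. Put

$$
C_\lambda(z)=\lambda^EE(z)+\lambda^PP(z)+\int c(z,\tau)\,\mathrm d\pi,\qquad\text{so that}\quad V=\max_{\lambda\in\mathcal M}C_\lambda.
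$$

A point $z\in\mathcal F$ is a *KKT point* of (2) with multiplier $\gamma\lambda$ if $C_\lambda(z)=0$ and $-\nabla L(z)-\gamma\nabla C_\lambda(z)\in\mathcal N_{\mathcal Z}(z)$. Finally, let $\alpha$ be a Lipschitz constant of $L$ on $\mathcal Z$.

**Theorem 5.** *(a) Let $\ell>0$. For each $z\in\mathcal Z$ there are $\lambda\in\mathcal M$ and a row vector $\nu$ such that*

$$
\Delta(z)=\frac{\|\nabla L(z)+\gamma\nabla C_\lambda(z)+\nu\|^2}{12\ell}+\gamma\big(V(z)-C_\lambda(z)\big)+\max_{z'\in\mathcal Z}\nu(z'-z),\tag{9}
$$

*and all three terms are nonnegative. A feasible point has $\Delta(z)=0$ if and only if it is a KKT point with a multiplier in $\gamma\mathcal M$.*

*(b) Let $\gamma\ge\max\{1,4\alpha\kappa\}$, $\ell=(1+\gamma)\beta$, and $\bar V=1/(28\beta\kappa^2)$. If (5) holds at $z$ and $V(z)\le\bar V$, then $V(z)\le2\Delta(z)/\gamma$. If (5) holds near a local minimizer of (2), then that point is a local minimizer of $\Theta$ on $\mathcal Z$.*

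*Proof.* (a) Let $d$ be the minimizer in (7). Its optimality condition provides $\nu\in\mathcal N_{\mathcal Z}(z+d)$ and a maximizer $\lambda$ of $C_\lambda(z)+\nabla C_\lambda(z)d$ with

$$
\nabla L(z)+\gamma\nabla C_\lambda(z)+\nu=-6\ell d^\top.
$$

Substitution in (7) gives $\Delta(z)=\gamma(V(z)-C_\lambda(z))+\nu d+3\ell\|d\|^2$, which is (9). If $\Delta(z)=V(z)=0$, the vanishing of the three terms is the KKT condition. Conversely, at a KKT point,

$$
\phi(d;z)\ge L(z)+(\nabla L(z)+\gamma\nabla C_\lambda(z))d\ge\Theta(z)
$$

for every admissible $d$.

(b) Let $p\in\mathcal F$ be nearest to $z$. By (5), (8), and $\ell\le2\gamma\beta$,

$$
\phi(p-z;z)\le L(z)+\alpha\kappa V(z)+7\gamma\beta\kappa^2V(z)^2\le L(z)+\tfrac\gamma2V(z).
$$

This proves the first claim. If $z$ is close to a local minimizer $z^\star$, then so is $p$, and $\Theta(z)\ge L(p)+(\gamma-\alpha\kappa)V(z)\ge\Theta(z^\star)$. ∎

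**Remark 6.** The error bound is necessary for exactness that is uniform in the cost. Suppose $\min_{\mathcal Z}(L+\gamma V)=\min_{\mathcal F}L$ for every smooth 1-Lipschitz function $L$ of $z$. Approximating $-\operatorname{dist}(\cdot,\mathcal F)$ uniformly by such functions gives (5) with $\kappa=\gamma$.

### 4.2 Cutting Planes and the Convex Subproblem

The minimization in (7) is semi-infinite, and we never solve it. Instead, for a reference value $T\ge\Theta(z)$, we maintain an outer approximation of the convex set

$$
\mathcal S(z,T)=\{w=(d,\eta)\in\mathbb R^n:\ z+d\in\mathcal Z,\ \eta\le T-\phi(d;z)\}.
$$

We call $\eta$ the *height* of $w$. It is a decrease certified by the step $d$.

**Lemma 7.** *Given $\bar w=(\bar d,\bar\eta)$, at most one sweep suffices either to verify that $\bar w\in\mathcal S(z,T)$ or to find $v\ne0$ such that $v(w-\bar w)\le0$ on $\mathcal S(z,T)$.*

*Proof.* If $z+\bar d\notin\mathcal Z$, projection onto $\mathcal Z$ gives a cut. Otherwise write $\phi(d;z)=\phi^0(d)+\gamma\max_\tau|c_\tau(d)|_+$, where $\phi^0$ is an explicit convex function. Take $v^0\in\partial\phi^0(\bar d)$ and

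$$
\sigma=\big(T-\bar\eta-\phi^0(\bar d)\big)/\gamma.
$$

If $\sigma\ge0$ and $\xi(\bar d,\sigma)=0$, then $\bar w\in\mathcal S(z,T)$. In the remaining cases, take $a=0$ if $\sigma<0$, and take $a$ from Lemma 2 if $\sigma\ge0$. Then $\max_\tau|c_\tau(d)|_+\ge\sigma+a(d-\bar d)$, so every $(d,\eta)\in\mathcal S(z,T)$ satisfies

$$
T\ge\eta+\phi(d;z)\ge T+(\eta-\bar\eta)+(v^0+\gamma a)(d-\bar d).
$$

Thus $v=(v^0+\gamma a,\,1)$ is a cut. ∎

Cuts generally become invalid when the linearization point changes. The next lemma repairs all of them at once.

**Lemma 8.** *Let $T\ge\Theta(z)$ and $(\bar d,\bar\eta)\in\mathcal S(z,T)$ with $\bar\eta\ge0$. Set $z^+=z+\bar d$ and $T^+=T-\bar\eta-\frac52\ell\|\bar d\|^2$. Then $T^+\ge\Theta(z^+)$ and*

$$
\mathcal S(z^+,T^+)\subset4\,\mathcal S(z,T)-(\bar d,0).
$$

*Proof.* The first claim follows from (8). Let $(d,\eta)\in\mathcal S(z^+,T^+)$ and $e=\bar d+d$. Applying (8) at $z^+$ gives

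$$
\Theta(z+e)\le T-\eta-\tfrac52\ell\big(\|\bar d\|^2+\|d\|^2\big)\le T-\eta-\tfrac54\ell\|e\|^2.
$$

By (6), $\hat\Theta(e;z)\le T-\eta-\frac34\ell\|e\|^2$. Since $\hat\Theta(0;z)\le T$, convexity yields

$$
\hat\Theta(e/4;z)\le T-\eta/4-3\ell\|e/4\|^2.
$$

Moreover, $z+e/4\in\mathcal Z$. Hence $(e/4,\eta/4)\in\mathcal S(z,T)$. ∎

Given a polyhedron $\mathcal P=\{w:v_jw\le b_j\ \forall j\}$, the convex subproblem is

$$
\Phi(\mathcal P)=\max_{w=(d,\eta),\ \eta>0,\ B\succ0}\big\{\log\det B+n\log\eta:\ v_jw+\|Bv_j^\top\|\le b_j\ \ \forall j\big\}.\tag{10}
$$

Its constraints say that the ellipsoid $w+B\mathbb B$ lies in $\mathcal P$. The term $n\log\eta$ forces the center to propose at least half of the largest possible decrease. Part (b) below adapts the volume argument of [11,12] to this weighted objective.

**Lemma 9.** *Suppose that (10) has a maximizer with center $\bar w=(\bar d,\bar\eta)$. Then:*

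*(a) every point of $\mathcal P$ has height at most $2\bar\eta$;*

*(b) $\Phi(\mathcal P\cap\{w:v(w-\bar w)\le0\})\le\Phi(\mathcal P)-\log\frac98$ for every $v\ne0$;*

*(c) $\Phi(4\mathcal P-(\bar d,0))=\Phi(\mathcal P)+n\log16$.*

*Proof.* (a) Contract the optimal ellipsoid toward $(d,\eta)\in\mathcal P$ by the factor $1-\theta$. The objective changes by $n\log(1-\theta)+n\log(1+\theta(\eta-\bar\eta)/\bar\eta)$. The derivative at $\theta=0$ must be nonpositive, so $\eta\le2\bar\eta$.

(b) Let $\mathcal E$ be the optimal ellipsoid, and let $\mathcal E'$ be feasible after the cut, with objective value $\Phi'$. Simultaneous diagonalization gives affine coordinates in which

$$
\mathcal E=b+D\mathbb B,\qquad\mathcal E'=-b+D^{-1}\mathbb B,
$$

with $D$ positive diagonal. Put $t=\|D\|$. Since $b$ is not interior to $\mathcal E'$, we have $\|2Db\|\ge1$, and hence $\|b\|\ge1/(2t)$.

Any halfspace $p^\top w\le q$ that contains both ellipsoids satisfies

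$$
\|Dp\|\le q-p^\top b,\qquad\|D^{-1}p\|\le q+p^\top b.
$$

Adding these gives $\|\frac12(D+D^{-1})p\|\le q$. Multiplying them and using $\|p\|^2\le\|Dp\|\|D^{-1}p\|$ gives $\|p\|^2+(p^\top b)^2\le q^2$. Therefore $\mathcal P$ contains both $\frac12(D+D^{-1})\mathbb B$ and $(I+bb^\top)^{1/2}\mathbb B$.

The squared determinants of these two matrices are at least $(t+1/t)^2/4$ and $1+1/(4t^2)$, respectively. The first is at least $9/8$ if $t^2\ge2$, and the second is at least $9/8$ if $t^2\le2$. So $\mathcal P$ contains an ellipsoid, centered midway between the two centers, whose volume is at least $\sqrt{9/8}$ times the geometric mean of the volumes of $\mathcal E$ and $\mathcal E'$. This statement is affine invariant. By concavity of $\log\eta$,

$$
\Phi(\mathcal P)\ge\tfrac12\log\tfrac98+\tfrac12\big(\Phi(\mathcal P)+\Phi'\big),
$$

which proves (b).

(c) The map $w\mapsto4w-(\bar d,0)$ is a bijection between feasible ellipsoids, and it multiplies both $B$ and $\eta$ by four. ∎

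### 4.3 Algorithm and Convergence

Choose $z_1\in\mathcal Z$, a value $T_1\ge\Theta(z_1)$, and a constant $H>0$ with

$$
H\ge\max\Big\{T_1,\ \max_{\mathcal Z}\Theta+4\ell R^2\Big\}-\Theta^\star.\tag{11}
$$

A crude estimate of $H$ suffices, because it enters the bound (12) only through a logarithm.

---

**Algorithm 1.** Prox-linear method with dilated cuts

**Input:** $z_1$, $T_1$, $H$, and a tolerance $\delta\ge0$.

**Initialize:** $k=1$ and $\mathcal P=\{(d,\eta):\|d\|_\infty\le R,\ \eta\le H\}$.

**Repeat:**

1. Solve (10) to obtain the center $\bar w=(\bar d,\bar\eta)$, and prune $\mathcal P$ as described below.
2. If $\bar\eta\le\delta$, return $z_k$.
3. Apply Lemma 7 to $\bar w$ and $\mathcal S(z_k,T_k)$.
4. *Null step.* If a cut is found, add it to $\mathcal P$.
5. *Accepted step.* Otherwise set
$$z_{k+1}=z_k+\bar d,\qquad T_{k+1}=T_k-\bar\eta-\tfrac52\ell\|\bar d\|^2,\qquad\mathcal P\leftarrow4\mathcal P-(\bar d,0),$$
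and increase $k$ by one.

---

Pruning always retains the $2n-1$ inequalities descended from the initial ones. These bound every ellipsoid whose center has positive height. Each update also leaves $\mathcal P$ with interior points of positive height. Thus (10) is always strictly feasible and has a maximizer.

At the maximizer, the gradient of the objective is a nonnegative combination of active constraint gradients in a space of dimension $n(n+3)/2$. By Carathéodory's theorem, at most that many are needed. Pruning keeps these and discards the other cuts. By convexity the same ellipsoid remains optimal, so pruning can only enlarge $\mathcal P$ and does not change $\Phi(\mathcal P)$. Every subproblem consequently has at most $n(n+7)/2$ second-order cone constraints.

We can now state the main result. It needs no constraint qualification.

**Theorem 10.** *Let $0<\delta\le H$. Algorithm 1 returns a point $z$ with $\Delta(z)\le2\delta$ and $\Theta(z)\le T_1$. The number of accepted steps satisfies $K\le(T_1-\Theta^\star)/\delta$, and the total number of iterations is at most*

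$$
25\,nK+20\,n\log\frac{4RH}{r\delta}.\tag{12}
$$

*Each iteration uses one subproblem (10) and at most one sweep. If $\ell>0$ and $\delta=\varepsilon^2/(24\ell)$, the gradient residual in (9) has norm at most $\varepsilon$.*

*Proof.* We have $T_k\ge\Theta(z_k)$ and $\mathcal S(z_k,T_k)\subset\mathcal P$ throughout. This holds initially by (8) and (11), and it is preserved by Lemmas 7 and 8. Lemma 9(a) then gives, at every iteration,

$$
\Delta(z_k)\le T_k-\min_{z_k+d\in\mathcal Z}\phi(d;z_k)\le2\bar\eta.\tag{13}
$$

This justifies the stopping test. Each accepted step lowers $T_k\ge\Theta^\star$ by more than $\delta$, which bounds $K$.

To count null steps, we bound $\Phi$ from both sides. For the initial polyhedron, the rows of a feasible $B$ have norms at most $R,\dots,R,H$, and $\eta\le H$. By Hadamard's inequality, the initial value satisfies

$$
\Phi_1\le\log(R^{n-1}H)+n\log H.
$$

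Now consider an iteration with $\bar\eta>\delta$. By (8) and (11), $\mathcal S(z_k,T_k)$ contains every $(d,\eta)$ with $z_k+d\in\mathcal Z$ and $\eta\le-H$. Hence $\mathcal P$ contains the ellipsoid $\mathcal E_0$ with center $(z_0-z_k,-2H)$ and semiaxes $r,\dots,r,H$. With $\theta=\delta/(6H)$, it also contains $(1-\theta)\bar w+\theta\mathcal E_0$. The center of the latter has height at least $\frac56\delta-\frac13\delta=\frac12\delta$. Therefore

$$
\Phi(\mathcal P)\ge\log(r^{n-1}H)+n\log\frac{\delta^2}{12H}.
$$

If $J$ null steps precede this iteration, Lemma 9(b,c) gives

$$
\Phi(\mathcal P)\le\Phi_1+nK\log16-J\log\tfrac98.
$$

Combining the three estimates,

$$
J\le\frac{n}{\log(9/8)}\Big(K\log16+\log\frac{12RH^2}{r\delta^2}\Big)\le24nK+18n\log\frac{4RH}{r\delta}.
$$

So the algorithm stops. Applying this bound to the last iteration with $\bar\eta>\delta$, if there is one, shows that the total count is at most $J+K+2$. This is bounded by (12). The final claim follows from (9). ∎

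**Remark 11.** The exact test $\xi=0$ is not essential. Suppose that $\sigma\ge0$ and that a small value of $\xi$ certifies $\max_\tau c_\tau(\bar d)\le\sigma+\bar\eta/(2\gamma)$, for example through the estimate in [1, Thm. 14]. Then $(\bar d,\bar\eta/2)\in\mathcal S(z_k,T_k)$, and the step may be accepted with height $\bar\eta/2$. This only doubles the bound on $K$.

**Remark 12.** The bound (12) uses only convexity of the model, (6), and a separation oracle. It therefore applies to any $\ell$-weakly convex function on $\mathcal Z$ with a value and subgradient oracle, by taking $\hat\Theta(d;z)=\Theta(z+d)+\frac\ell2\|d\|^2$. The logarithm in (12) is additive, whereas restarting the cutting-plane process, as in [10], makes it multiplicative.

### 4.4 Pointwise Constraint Satisfaction

Next we combine Theorems 5 and 10.

**Corollary 13.** *Suppose that (5) holds on $\mathcal Z$, that $\gamma$ and $\ell$ are as in Theorem 5(b), and that $T_1\le\min_{\mathcal Z}L+\gamma\bar V$.*

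*(a) With $\delta=\varepsilon^2/(24\ell)\le H$, Algorithm 1 stops after $O(n\varepsilon^{-2})$ iterations. Its output $z$ satisfies, for some $\lambda\in\mathcal M$ and $\nu$,*

$$
\|\nabla L(z)+\gamma\nabla C_\lambda(z)+\nu\|\le\varepsilon,\qquad
\max\{V(z),|C_\lambda(z)|\}\le\frac{\varepsilon^2}{6\gamma\ell},\qquad
\max_{z'\in\mathcal Z}\nu(z'-z)\le\frac{\varepsilon^2}{12\ell}.
$$

*(b) With $\delta=0$, every accumulation point of the run is feasible for (2) and is a KKT point of (2).*

*Proof.* Since $\Theta(z_k)\le T_1$, every iterate has $V(z_k)\le\bar V$. Theorem 5(b) gives $V(z_k)\le2\Delta(z_k)/\gamma$. Part (a) now follows from Theorem 10 and (9).

For (b), suppose first that there are infinitely many accepted steps. Their heights are summable, so $\Delta(z_k)\to0$ by (13). Otherwise the iterate is eventually constant. All heights $\bar\eta$ are positive, and Theorem 10 shows that their infimum is zero, because $\delta$ affects only the stopping test. By (13), the last iterate then has $\Delta=0$. In both cases, continuity gives $\Delta=V=0$ at each accumulation point, and Theorem 5(a) applies. ∎

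If $V(z_1)<\bar V$, the condition on $T_1$ can be met by a finite $\gamma$ that does not depend on $\varepsilon$. Without that condition, the output satisfies either the conclusion of (a) or $V(z)>\bar V$.

Tightening, as in [2] and [1, Rem. 15], removes the remaining violation. The *simulated trajectory* of $z$ is obtained by integrating from $x_1$ over all of $[0,1]$ with the input given by $U$. By Gronwall's lemma, there is $\vartheta\ge1$ such that, for all $z\in\mathcal Z$, each constraint function differs between this trajectory and its multiple-shooting counterpart by at most $\vartheta\|E(z)\|_1$.

**Corollary 14.** *Replace every component $g_j$ by $g_j+\varsigma$, where $\varsigma=\vartheta\varepsilon^2/(6\gamma\ell)$. Suppose that the tightened problems satisfy the hypotheses of Corollary 13 with constants independent of $\varepsilon$. Then, after $O(n\varepsilon^{-2})$ iterations, the simulated trajectory of the output satisfies the dynamics and the original constraints $g\le0$ exactly, at all times. For the original problem, the gradient residual is at most $\varepsilon$, and all other KKT residuals are $O(\varepsilon^2)$.*

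*Proof.* Let $V_\varsigma$ be (3) for the tightened problem. Along the simulated trajectory, Corollary 13(a) gives $g_j+\varsigma\le\vartheta V_\varsigma(z)\le\varsigma$. Tightening leaves all gradients unchanged, alters $C_\lambda$ by at most $\varsigma$, and gives $V\le V_\varsigma$. ∎

By Section 3.2, the hypothesis holds for small $\varepsilon$ and suitable $\gamma$ and $T_1$ if Robinson's condition holds at every feasible point and $z_1$ is sufficiently close to $\mathcal F$.

## 5 Exploiting Growth and Convexity

The amortized cost of an accepted step does not depend on the accuracy. The method therefore retains the linear convergence of the exact prox-linear method.

**Theorem 15.** *Let $0<\delta\le H$. Suppose that, for some $\mu\ge1$ and $\Theta_\infty\ge\Theta^\star$, all iterates satisfy*

$$
0\le\Theta(z_k)-\Theta_\infty\le\mu\Delta(z_k).\tag{14}
$$

*Then (12) holds with $K\le1+2\mu\log(H/\delta)$.*

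*Proof.* Let $e_k=T_k-\Theta_\infty\ge0$, and let $\eta_k$ be the height of the $k$th accepted step. By (13) and (14),

$$
e_k\le\mu\big(T_k-\Theta(z_k)+\Delta(z_k)\big)\le2\mu\eta_k.
$$

Since $e_{k+1}\le e_k-\eta_k$, we obtain $\delta<\eta_K\le e_K\le(1-\frac1{2\mu})^{K-1}H$ whenever $K\ge1$. ∎

Condition (14) does not require convexity. Suppose that the distance from $z$ to a set on which $\Theta=\Theta_\infty$ is at most $\varkappa$ times the length of the exact prox-linear step, as in the error bound condition of [5]. Then (8) and (9) give the upper inequality in (14) with $\mu=1+\frac76\varkappa^2$.

If (2) is convex, we may skip the linearization and take $\hat\Theta(d;z)=\Theta(z+d)$, $c_\tau(d)=c(z+d,\tau)$, and $\ell=0$. Lemma 2 remains valid by the gradient inequality. Now $\Delta=\Theta-\Theta^\star$, so (14) holds with $\mu=1$. This gives the classical cutting-plane rate $O(n\log(1/\delta))$ for the unrelaxed version of the convex problem in [1, Sec. 5].

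## 6 Lower Bounds

We now show that the factor $n$ cannot be removed from either term of (12). A *sweep method* is a deterministic procedure that knows all data except the path constraints, including $\gamma$, $\ell$, $T_1$, and $H$. It learns about the path constraints only through sweeps, and it must return a point with $\Delta\le2\delta$. Algorithm 1 is a sweep method.

**Theorem 16.** *There are absolute constants $c_0,C_0>0$ with the following properties.*

*(a) If $\ell>0$ and $C_0\le H/\delta\le n/\log n$, every sweep method needs at least $c_0\,nH/\delta$ sweeps on some instance with these parameters.*

*(b) If $\ell=0$ and $n\ge3$, every sweep method needs at least $(n-2)\log_{15}\frac{H}{60\delta}$ sweeps on some instance with these parameters.*

*The instances have $\gamma=1$, $R/r\le C_0n$, a strictly feasible point, and one path constraint, which is affine in $z$ and smooth in time.*

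*Proof.* See Appendix A. ∎

On these classes, Theorem 10 is optimal up to an absolute constant when $\max\{C_0,\log n\}\le H/\delta\le n/\log n$. In that range the complexity is of order $n\ell H\varepsilon^{-2}$. Theorem 15 with $\mu=1$ is optimal when $H/\delta\ge\max\{C_0,n\}$. We make no optimality claim outside these ranges, for randomized methods, or for methods with other access to the constraints.

## 7 Conclusions

The relaxation in continuous-time successive convexification can be removed. On a fixed grid and with a fixed penalty weight, the unrelaxed problem can be solved to KKT accuracy $\varepsilon$ with $O(n\varepsilon^{-2})$ integrations and convex subproblems of bounded size, under an error bound in place of LICQ.

These results count integrations and subproblems, both of which are assumed to be computed exactly. Subproblem (10) has $O(n^2)$ variables and is more expensive than the quadratic programs solved in [1]. We report no numerical experiments and do not claim real-time performance. Combining Lemma 8 with cheaper cutting-plane updates is a natural next step.

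## Appendix A: Proof of Theorem 16

We use one grid interval, a clock, and a constant state $z\in\mathcal Z$. The linear shooting equations are absorbed into $\mathcal Z$, and the path constraint is $c(z,\tau)=a(\tau)z+b(\tau)\le0$. A sweep then depends only on the *query point* $z+d$ and the level $\sigma$. We identify the affine function $z\mapsto az+b$ with $p=(a,b)\in\mathbb R^n$.

### A.1 Reduction to Supporting Hyperplanes

A sweep averages over many constraints, so it might appear to reveal more than one supporting hyperplane. The following lemma shows that it need not.

**Lemma 17.** *Suppose that an adversary can answer any $J$ adaptively chosen points $z_j\in\mathcal Z$ with affine functions $p_j\in[-M,M]^n$, and then name a convex function $\hat c$ such that each $p_j$ supports $\hat c$ at $z_j$. Suppose also that $\hat c$ has a supporting function in $[-M,M]^n$ at every point of $\mathcal Z$. Then $J$ adaptive sweeps can be answered so that, for every $\zeta>0$, the answers are exact for some $C^\infty$ curve $(a(\tau),b(\tau))$ with*

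$$
\hat c-\zeta\le\max_\tau c(\cdot,\tau)\le\hat c\quad\text{on }\mathcal Z.
$$

*Here $\hat c$ is the function named for the resulting query points.*

*Proof.* Let $A_0=[-M,M]^{n-1}\times[-M'-1,-M']$, with $M'$ so large that, on $\mathcal Z$, every function in $A_0$ lies below every function in $[-M,M]^n$. Put $A_j=\operatorname{conv}(A_{j-1}\cup\{p_j\})$. Let $A_\infty$ be the convex hull of $A_J$ and finitely many further supporting functions in $[-M,M]^n$ whose maximum is within $\zeta$ of $\hat c$.

For the $j$th sweep, at level $\sigma_j$, define

$$
\lambda_j(p)=az_j+b-\sigma_j,\qquad\Psi_j(p)=|\lambda_j(p)|_+\,(1,p),\qquad\Psi^j=(\Psi_1,\dots,\Psi_j).
$$

The result of this sweep is determined by $\int_0^1\Psi_j(a(\tau),b(\tau))\,\mathrm d\tau$.

We first show that

$$
\operatorname{aff}\Psi^j(A_j)=\operatorname{aff}\Psi^j(A_\infty).\tag{A.1}
$$

An affine relation satisfied by $\Psi^j$ on $A_j$ has the form $\mu_0+\sum_{i\le j}|\lambda_i|_+\mu_i=0$, where $\mu_0$ is a constant and the other $\mu_i$ are affine in $p$. After merging repeated queries, the hyperplanes $\{\lambda_i=0\}$ are distinct.

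Suppose that $\{\lambda_i=0\}$ meets the interior of $A_j$. Compare the relation on its two sides, near an interior point that lies on no other such hyperplane. The two polynomials differ by $\lambda_i\mu_i$ and both vanish identically, so $\mu_i=0$.

Every remaining $\lambda_i$ has a constant weak sign on $A_j$. Its range on $A_\infty$ is the same as on $A_j$, since in both cases the minimum is attained on $A_0$ and the maximum at $p_i$. The relation is therefore given by a single polynomial on $A_\infty$. This polynomial vanishes on an open set, and hence everywhere. This proves (A.1).

We now choose the answers so that the first $j$ integrals form a point of $\operatorname{ri}\operatorname{conv}\Psi^j(A_j)$. By (A.1), such a point also lies in $\operatorname{ri}\operatorname{conv}\Psi^j(A_{j+1})$. Linear maps commute with relative interiors of convex sets [19, Thm. 6.6], so the point extends to one of $\operatorname{ri}\operatorname{conv}\Psi^{j+1}(A_{j+1})$. This choice uses only the queries so far and $p_1,\dots,p_{j+1}$. The complete list of integrals, $\omega$, lies in $\operatorname{ri}\operatorname{conv}\Psi^J(A_\infty)$.

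It remains to construct the curve. Choose finitely many points $p^i\in A_\infty$, including all vertices, such that the convex hull of their images contains a neighborhood of $\omega$ in $\operatorname{aff}\Psi^J(A_\infty)$. Take a smooth curve $\chi:[0,1]\to A_\infty$ that pauses at each $p^i$, and put $\bar\omega=\int_0^1\Psi^J(\chi(\tau))\,\mathrm d\tau$. For small $\theta>0$, there are convex weights $t_i$ with

$$
\omega=\theta\bar\omega+(1-\theta)\sum_it_i\Psi^J(p^i).
$$

Traverse $\chi$ in total time $\theta$, and lengthen its pause at $p^i$ by $(1-\theta)t_i$. The resulting smooth curve reproduces $\omega$, stays in $A_\infty$, and visits every vertex. ∎

In both constructions below, the output of the method is treated as one more query point.

### A.2 Proof of Part (a)

The construction combines a chain in the style of [15] with the device of placing each link in components that have not just been observed [16,17].

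By rescaling variables and function values, we may assume $\ell=6$ and $\delta=2^{-26}$. Set

$$
C_0=140\cdot2^{26},\qquad K=\lfloor H/140\rfloor,\qquad n_b=\lceil16\log n\rceil,\qquad m=n_z-Kn_b.
$$

The hypotheses give $K\ge1$ and $m\ge n_z/2$. Put $\theta=2^{-16}$ and $G=4K\sqrt m/\theta$. Let $\mathcal Z$ consist of the points $z=(s_1,\dots,s_K,y)$ with $s_k$ in the unit ball of $\mathbb R^{n_b}$, $y\in\mathbb R^m$, and $\|y\|_\infty\le\theta/\sqrt m$. Then $R^2\le5K$ and $R/r\le2^{18}n$.

The adversary will choose unit vectors $v_k$ and sets $I_k\subset\{1,\dots,m\}$ with $|I_k|\ge m/2$. Write $u_0=1$, $u_k=v_k^\top s_k$, and $\psi(u)=|u-\frac12|_+^2$. Define

$$
\Lambda_k=\psi(u_{k-1})(1+u_k),\qquad q_i(s)=3\|s\|^2-\sum_{k:\,i\in I_k}\Lambda_k,
$$

$$
L(z)=\frac Gm\sum_iy_i-3\|s\|^2,\qquad\hat c(z)=\max_i\big(q_i(s)-Gy_i\big).
$$

Any sum of distinct links $\Lambda_k$ has a Lipschitz gradient in $u$. Its Hessian, where it exists, is tridiagonal, with diagonal entries in $[0,4]$ and off-diagonal entries in $[0,1]$. The Hessian thus has norm at most $6$, so each $q_i$ is convex.

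Since $0\le\Lambda_k\le\frac12$, we have $q_i\in[-K/2,3K]$, while $Gy_i$ ranges over $[-4K,4K]$. Hence a strictly feasible point exists, and $\Theta\in[-7K,11K]$. Condition (11) holds with $T_1=11K$, and (6) holds with $\ell=6$.

The adversary plays $K$ stages of $\lfloor m/2\rfloor$ queries each. In stage $k$, it forms the functions $q_i-Gy_i$ using only links $1,\dots,k-1$, and returns the tangent plane of a largest one. After the stage, it lets $I_k$ be the set of indices not returned during that stage. It also chooses $v_k$ so that $u_k\le\frac12$ at every query made so far.

Such a $v_k$ exists. By Hoeffding's inequality, a uniformly random vector in $\{\pm n_b^{-1/2}\}^{n_b}$ fails at a given query with probability at most $e^{-n_b/8}\le n^{-2}$, and there are fewer than $n^2$ queries.

These answers are consistent with the final $\hat c$. At a query of stage $k$, all links after the $k$th vanish together with their gradients. Link $k$ is absent from the returned component and can only lower the others. So the returned plane supports $\hat c$, and Lemma 17 applies.

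A method that uses fewer than $K\lfloor m/2\rfloor$ sweeps therefore outputs a point $z$ with $u_K\le\frac12$. Since a maximum dominates an average,

$$
L(z)+|\hat c(z)|_+\ge W(s):=-\sum_k\frac{|I_k|}m\Lambda_k,
$$

with equality when $Gy_i=q_i(s)$ for all $i$.

Let $k$ be the first index with $u_k<\frac34$, so that $\psi(u_{k-1})\ge\frac1{16}$. Replace $s_k$ by $s_k+\theta(v_k-s_k)$, and call the result $s'$. This raises $u_k$ by at least $\theta/4$ and decreases no link. Hence $W(s')\le W(s)-\theta/128$. Also reset each $y_i$ to $q_i(s')/G$. The combined step stays in $\mathcal Z$ and has squared length at most $8\theta^2$.

For the instance given by Lemma 17 with $\zeta=2^{-25}$, inequality (8) now yields

$$
\Delta(z)\ge\frac{\theta}{128}-168\,\theta^2-\zeta>2^{-25}=2\delta.
$$

Thus at least $K\lfloor m/2\rfloor\ge c_0\,nH/\delta$ sweeps are necessary. ∎

### A.3 Proof of Part (b)

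We use a nested-interval construction of the type introduced in [18]. By rescaling, assume $H=T_1=2$. Let $m=n-2$, $\mathcal Z=[0,1]^m\times[0,2]$, $z=(x,y)$, and $L(z)=y$.

For each coordinate $i$, choose closed intervals $[0,1]=I_i^0\supset I_i^1\supset\cdots$, where $I_i^{k+1}$ is the second or the fourth fifth of $I_i^k$. Let $\varphi_i$ equal $15^{-k}$ at both endpoints of $I_i^k$, be affine between consecutive endpoints, and vanish at the common point of the intervals.

Between levels $k$ and $k+1$, the slopes have magnitude $\frac{14}3\,3^{-k}$ or $\frac{14}3\,3^{-k-1}$. These magnitudes do not increase with $k$, so $\varphi_i$ is convex. Put

$$
\hat c(z)=\max_i\varphi_i(x_i)-y.
$$

Then $y=2$ is strictly feasible, $\Theta\in[0,2]$, and $\Theta^\star=0$.

The adversary plays stages $k=0,1,\dots$ of $m$ queries each. At the start of stage $k$, all intervals $I_i^k$ are fixed. The function $\max\{\varphi_i,15^{-k-1}\}$ then depends only on the choice of $I_i^{k+1}$. At each query $x$, the adversary considers the coordinates still undecided in this stage and both options for each. It fixes the pair that makes $\max\{\varphi_i(x_i),15^{-k-1}\}$ largest.

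The two options are disjoint, so this value exceeds $15^{-k-1}$. Whatever is chosen later, $\max_i\varphi_i(x_i)$ is attained at an already decided coordinate with $x_i\notin I_i^{k+1}$. There $\varphi_i$ is known near $x_i$, so the adversary can return a supporting plane of the final $\hat c$. Lemma 17 applies.

After $J$ sweeps, the output belongs to stage $k=\lfloor J/m\rfloor$. For sufficiently small $\zeta$, it has $\Delta=\Theta-\Theta^\star>15^{-k-1}$. The requirement $\Delta\le2\delta$ therefore forces

$$
J\ge mk\ge m\log_{15}\frac1{30\delta}=(n-2)\log_{15}\frac H{60\delta}.\qquad∎
$$
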